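\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ud}{\underline{\delta}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{The Dynamic Range of Random Blow-Up Gains for Prescribed-Time
Stability of Switching Linear Oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A switching signal that destabilizes a prescribed-time system is timed to
the clock of the blow-up gain. We ask how widely an open-loop gain must be
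randomized so that the state converges by the deadline, almost surely, under
every switching signal chosen independently of the gain, with no dwell-time
condition. We consider linear modes without resets or inputs, each a positive
definite Hamiltonian system with $n$ degrees of freedom and scalar damping.
The least dynamic range $M^*$ is governed by an explicit number $\Gamma$, the
largest ratio of a Jensen gap of the natural frequencies to the mean damping.
For two planar stable foci with the same sense of rotation, we prove that
$M^*=e^{\pi\Gamma/2}$ up to a factor polynomial in the data. For every $n$, we
prove upper and lower bounds exponential in $\Gamma$, with different constants.
Hence, as the damping scale $\varepsilon$ tends to zero, either the undamped
modes conserve a common positive definite quadratic form, or $\ln M^*$ has
exact order $1/\varepsilon$. The lower bounds allow gains with arbitrary time
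correlations. We apply the results to momentum dynamics in switching quadratic
potential games.
\end{abstract}

\section{INTRODUCTION}
Prescribed-time (PT) control drives a state to its target by a given deadline,
using a gain that blows up at that deadline \cite{song}. Ochoa, Espitia and
Poveda \cite{oep} extended this method to switching systems whose vector fields
are multiplied by a blow-up gain $\mu_k(t)$. Their blow-up average dwell-time
(BU-ADT) condition bounds the number of switches in terms of the dilated time
$\int\mu_k$. Later homogeneous designs for switching systems use a common
Lyapunov function or a dwell time \cite{labbadi}, and limits of PT regulation
under gain constraints are studied in \cite{aal}.

Replacing $\mu_k$ by another deterministic gain cannot remove the need for a
switching condition. A scalar gain only changes the clock, and a destabilizing
signal can be replayed on the new clock. The replay, however, requires
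knowledge of the gain. One can keep the deadline and the order of the blow-up
public and draw the gain at random from a band $c\mu_k\le\mu\le cM\mu_k$.
\emph{How large must $M$ be for the BU-ADT condition to become unnecessary?}
We study this question for linear oscillators with scalar damping, for gains
that observe neither the state nor the mode, and for switching signals that do
not observe the gain.

Randomization is an old remedy for resonance, for example in hybrid Monte
Carlo \cite{mackenzie}. The closest quantitative analogue that we know is in
selective prediction, where a random choice among $N$ window lengths gives an
optimal error of order $1/\ln N$ against any sequence \cite{drucker,qiao}. For
switching systems, the closest works are \cite{blmz,lmr}. There the gain is
constant and the switching is Markovian, and \cite{lmr} shows that intermediate
switching rates can destabilize a system that is stable at both slow and fast
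rates. These works do not bound the range of a random gain. Our contributions
are as follows.

\vspace{0.1cm}
(a) We introduce a number $\Gamma$, computed from the frequencies and dampings
of the convex combinations of the modes. Theorem \ref{thm:upper} shows that
every range $M>e^{\pi\Gamma}$ suffices, and that $M>e^{\pi\Gamma/2}$ suffices
if the modes share a time-reversal symmetry. The proof adapts a classical trace
formula for canonical systems, see \cite[Sec.~2]{bd} and \cite{jm,ks}, with the
gain as the spectral parameter.

\vspace{0.1cm}
(b) Our main result, Theorem \ref{thm:lower}, is an exponential lower bound for
\emph{all} random gains in the band. In the plane its exponent is
$\pi\Gamma/2$, which matches (a) for reversible families, and in particular for
two modes. A general gain is not a spectral parameter, so the trace formula
does not apply. We show instead that, in the plane and for any time-varying
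gain, the mean growth and mean rotation under Poisson switching form a
holomorphic function of the \emph{switching rate} with nonnegative real part.
In higher dimension an entropy inequality gives a smaller exponent. We also
show that, without reversibility, the constant $\pi$ in (a) cannot be lowered.

\vspace{0.1cm}
(c) We apply the results to the momentum dynamics of \cite{oep}, with quadratic
costs, a constant momentum parameter, and no resets. For scalar costs with
extreme curvatures $\kappa$ and $\ell$, and the accelerated tuning, the least
range satisfies $\ln M^*=\frac{\pi}{4}\sqrt{\ell/\kappa}+O(\ln(\ell/\kappa))$.

\vspace{0.1cm}
Section \ref{sec:prelim} sets up the model. Sections \ref{sec:upper} and
\ref{sec:lower} prove the upper and lower bounds, Section \ref{sec:app} gives
the application, and Section \ref{sec:concl} concludes. Two proofs are in the
Appendix.

\section{PRELIMINARIES}\label{sec:prelim}
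We write $\|\cdot\|$ for the spectral norm, $X^*$ for the conjugate transpose,
and
\[
J=\begin{pmatrix}0&-I_n\\ I_n&0\end{pmatrix},\qquad \Sigma=\diag(I_n,-I_n).
\]
The set of modes $\Q=\{1,\dots,\overline q\}$ is finite. For a probability
vector $\lambda$ on $\Q$ and any family $X_q$, we let
$X_\lambda=\sum_q\lambda_qX_q$.

\subsection{Switching Systems with Random Blow-Up Gains}
As in \cite{oep}, fix $k\ge1$, $T>0$ and a deadline $\Upsilon$, and let
\[
\mu_k(t)=\frac{T^k}{(\Upsilon-t)^k},\qquad
\mathcal T_k(t)=\int_0^t\mu_k(t')\,dt'.
\]
The dilation $\mathcal T_k$ maps $[0,\Upsilon)$ onto $[0,\infty)$. We consider
\begin{equation}\label{sys}
\dot x=\mu(t)A_{\sigma(t)}x,\qquad x\in\R^{2n},\quad t\in[0,\Upsilon).
\end{equation}
A switching signal is any right-continuous map $\sigma:[0,\Upsilon)\to\Q$ with
finitely many jumps on each compact subinterval.

\begin{definition}
A \emph{random gain of range} $M\ge1$ is a jointly measurable process $\mu$
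such that $c\mu_k\le\mu\le cM\mu_k$ for some constant $c>0$. It is
\emph{universal} if, for every deterministic switching signal and initial
state, $x(t)\to0$ almost surely as $t\to\Upsilon$. The infimum of the ranges of
universal gains is denoted by $M^*$.
\end{definition}

In the time $s=c\mathcal T_k(t)$, system \eqref{sys} becomes
\begin{equation}\label{syss}
x'=m(s)A_{\sigma(s)}x,\qquad 1\le m(s)\le M,\quad s\ge0.
\end{equation}
Thus $M^*$ does not depend on $(k,T,\Upsilon)$. We write
$\theta(s)=\int_0^sm\ge s$. If $m$ is deterministic, passing to the time
$\theta$ shows that $\mu$ is universal only when $\mu_k$ already is.

\begin{assumption}\label{ass}
For every $q$, $A_q=JH_q-\delta_qI$, where $H_q=H_q^\top\succ0$ and
$\delta_q>0$.
\end{assumption}

This assumption is in force throughout. We call the family \emph{reversible} if
there is an invertible $S$ with $S^{-1}JH_qS=-JH_q$ for all $q$.

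\begin{remark}\label{rem:planar}
Every planar Hurwitz matrix with non-real eigenvalues equals $\pm JH-\delta I$
with $H\succ0$, where the sign is the sense of rotation. So, up to a reflection,
Assumption \ref{ass} covers all planar stable foci that rotate in the same
sense. If all $H_q$ are block diagonal, as in mechanical systems, the family is
reversible with $S=\Sigma$. Two planar modes are always reversible, because a
congruence of determinant one diagonalizes both $H_1$ and $H_2$.
\end{remark}

For $H\succ0$, let $\pm i\omega_1,\dots,\pm i\omega_n$, with $\omega_j>0$, be
the eigenvalues of $JH$, and let $\Omega(H)=\sum_j\omega_j$. For $n=1$ this is
$\sqrt{\det H}$. Define
\begin{equation}\label{Gamma}
\D(\lambda)=\Omega(H_\lambda)-\sum_q\lambda_q\Omega(H_q),\qquad
\Gamma=\max_\lambda\frac{\D(\lambda)}{\delta_\lambda}.
\end{equation}
The gap $\D(\lambda)$ compares the total frequency under fast switching with
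the total frequency under slow switching. We also fix $h_\pm>0$ with
$h_-I\preceq H_q\preceq h_+I$ for all $q$, and set
\[
\ud=\min_q\delta_q,\qquad L=\max\{\ud,\;h_+^2/h_-\}.
\]

\subsection{Growth and Rotation of Symplectic Matrices}
By Williamson's theorem \cite{williamson}, for each $H\succ0$ there is a
symplectic $P$ with $P^\top HP=\diag(D,D)$, where
$D=\diag(\omega_1,\dots,\omega_n)$. Take such a $P$ for $H_\lambda$. The change
of variables $x=P\tilde x$ replaces $H_q$ by $P^\top H_qP$ and preserves $\D$,
$\Gamma$ and $M^*$. We call these coordinates \emph{adapted to $\lambda$}.
Since $h_-P^\top P\preceq\diag(D,D)\preceq h_+I$, we have
\begin{equation}\label{cond}
\|P\|\|P^{-1}\|=\|P\|^2\le h_+/h_-,\qquad \|P^\top H_qP\|\le L.
\end{equation}

In the unitary coordinates $(x_1+ix_2,x_1-ix_2)/\sqrt2$, the matrix $J$ becomes
$i\Sigma$, while $H_q$ and a real symplectic matrix $g$ take the forms
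\[
H_q=\begin{pmatrix}\alpha_q&\beta_q\\ \bar\beta_q&\bar\alpha_q\end{pmatrix},
\qquad
g=\begin{pmatrix}a&\bar b\\ b&\bar a\end{pmatrix},\qquad g^*\Sigma g=\Sigma .
\]
In coordinates adapted to $\lambda$,
\begin{equation}\label{adapted}
\beta_\lambda=0,\qquad \tr\alpha_\lambda=\Omega(H_\lambda).
\end{equation}
Let $W(g)=ba^{-1}$ and $F(g)=\log\det a$. Here $F$ is the continuous branch on
the universal cover of the symplectic group that vanishes at the identity. A
transition matrix is lifted to the cover along its path. The real part of $F$
measures growth and its imaginary part measures rotation. The following facts
are standard, and we prove them in the Appendix.

\begin{lemma}\label{lem:basic}
The following hold.
\begin{enumerate}[(a)]
\item $\|W(g)\|<1$, $\;0\le\re F(g)\le n\ln\|g\|$, and
$\ln\|g^{-1}\|=\ln\|g\|\le\re F(g)+\ln2$.
\item $F(g^{-1})=\overline{F(g)}$, and
\begin{equation}\label{product}
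F(\tilde gg)=F(\tilde g)+F(g)+\tr\log\big(I-W(\tilde g^{-1})^*W(g)\big).
\end{equation}
The imaginary part of the last term is at most $n\pi/2$ in absolute value.
\item Along $\Phi'=mJH_\sigma\Phi$, $\Phi(0)=I$, we have
\begin{equation}\label{riccati}
F'=im\tr(\alpha_\sigma+\beta_\sigma W),\qquad
W'=-im\big(\bar\beta_\sigma+\bar\alpha_\sigma W+W\alpha_\sigma
+W\beta_\sigma W\big),
\end{equation}
and $\|W'\|\le2|m|\|H_\sigma\|$.
\item If $Y\in\mathbb C^{2n\times n}$ and $Y^*\Sigma Y=I$, then
$\tr(Y^*H_qY)\ge\Omega(H_q)$. In particular $\tr\alpha_q\ge\Omega(H_q)$, with
equality only if $JH_q$ is skew-symmetric.
\end{enumerate}
\end{lemma}

Item (d) and \eqref{adapted} give $\D(\lambda)\ge0$. From now on, $\Phi$ denotes
the undamped transition matrix in item (c). The transition matrix of
\eqref{syss} is
\begin{equation}\label{Psi}
\Psi(s)=e^{-\int_0^sm\delta_\sigma}\,\Phi(s).
\end{equation}

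\section{PT-STABILITY WITHOUT DWELL-TIME CONDITIONS}\label{sec:upper}
We first bound the total growth that one switching signal can produce over all
constant multipliers $m$. For $n=1$ this is a form of the trace formula
recalled in \cite[Sec.~2]{bd}.

\begin{lemma}\label{lem:sum}
Let $\sigma$ spend the fraction $\lambda_q$ of $[0,\tau]$ in mode $q$, and let
$\Phi_m=\Phi(\tau)$ for the constant multiplier $m\in\R$. In coordinates adapted
to $\lambda$,
\[
\int_\R\re F(\Phi_m)\,\frac{dm}{m^2}\le\pi\tau\D(\lambda).
\]
\end{lemma}

\noindent\textbf{Proof:}
For $\zeta=m-iy$ with $y\ge0$, let $Y=\binom ab$ solve
$Y'=i\zeta\Sigma H_\sigma Y$, $Y(0)=\binom I0$. The matrix $R=Y^*\Sigma Y$
satisfies $R'=2yY^*H_\sigma Y$, so $R\succeq I$. Lemma \ref{lem:basic}(d),
applied to $YR^{-1/2}$, gives $(\ln\det R)'\ge2y\Omega(H_\sigma)$. Since
$a^*a\succeq R$, the function
\[
u(\zeta)=\ln|\det a(\tau)|-y\tau\sum_q\lambda_q\Omega(H_q)
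\]
is nonnegative. Because $\det a(\tau)$ is entire in $\zeta$, the function $u$ is
harmonic for $y>0$ and continuous for $y\ge0$. It therefore dominates the
Poisson integral of its boundary values:
\[
\frac{u(-iy)}{y}\ge\frac1\pi\int_\R\frac{\re F(\Phi_m)}{m^2+y^2}\,dm .
\]
At $\zeta=-iy$ we have $a(\tau)=I+y\tau\alpha_\lambda+O(y^2)$. By
\eqref{adapted}, the left side tends to $\tau\D(\lambda)$ as $y\to0$. Monotone
convergence finishes the proof. \hfill$\blacksquare$

\vspace{0.1cm}
The damping is linear in $m$, so its integral against $dm/m^2$ grows like
$\ln M$, while the growth in Lemma \ref{lem:sum} stays bounded. This dictates
the distribution of the gain. Let $m_0,m_1,\dots$ be independent, with density
proportional to $m^{-2}$ on $[1,M]$, and set
\begin{equation}\label{gain}
\mu(t)=m_j\,\mu_k(t)\quad\text{when}\quad j\tau\le\mathcal T_k(t)<(j+1)\tau .
\end{equation}

\begin{thm}\label{thm:upper}
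Suppose Assumption \ref{ass} holds. Let $\bar c=\pi/2$ if the family is
reversible and $\bar c=\pi$ otherwise, and let $M>e^{\bar c\Gamma}$. For every
sufficiently large $\tau$ there are $C,p>0$ with the following property. For
every switching signal and every $\epsilon\in(0,1)$, with probability at least
$1-\epsilon$, all solutions of \eqref{sys}, \eqref{gain} satisfy
\begin{equation}\label{ptbound}
|x(t)|\le C\epsilon^{-1/p}\,e^{-\mathcal T_k(t)/\tau}\,|x(0)|,\qquad
\forall\,t\in[0,\Upsilon).
\end{equation}
In particular, $M^*\le e^{\bar c\Gamma}$.
\end{thm}

\noindent\textbf{Proof:}
\textsl{Step 1: One window.} Let $X_j$ be the logarithm of the norm of the
transition matrix of \eqref{syss} over $[j\tau,(j+1)\tau]$, and let $\lambda$ be
the occupation fractions of $\sigma$ on this window. We measure norms in the
original coordinates and compute $F$ in adapted ones. By Lemma
\ref{lem:basic}(a) and \eqref{cond}, $\ln\|\Phi_m\|\le\re F(\Phi_m)+C_1$. In the
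reversible case $\Phi_{-m}=S^{-1}\Phi_mS$, so after enlarging $C_1$ we also have
\[
\ln\|\Phi_m\|\le\tfrac12\re F(\Phi_m)+\tfrac12\re F(\Phi_{-m})+C_1 .
\]
The constant $C_1$ depends only on the family. Lemma \ref{lem:sum} and
\eqref{Psi} now give, in both cases,
\[
\E X_j\le\frac{\tau\big(\bar c\,\D(\lambda)-\delta_\lambda\ln M\big)}{1-1/M}+C_1
\le-\tau\ud\,(\ln M-\bar c\Gamma)+C_1 .
\]
For large $\tau$ this is at most $-2$, whatever the signal.

\textsl{Step 2: All windows.} The $X_j$ are independent, and
$|X_j|\le B:=\tau M\max_q\|A_q\|$. With $p=2/B^2$, Hoeffding's lemma gives
$\E e^{p(X_j+1)}\le e^{-p+p^2B^2/2}=1$. By the maximal inequality for
nonnegative supermartingales, with probability at least $1-\epsilon$,
\[
\sum_{j<N}X_j\le-N+p^{-1}\ln(1/\epsilon)\qquad\text{for all }N.
\]
Inside a window the norm grows by at most $e^B$. Hence \eqref{ptbound} holds
with $C=e^{B+1}$. Letting $\epsilon\to0$ shows that the gain is universal.
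\hfill$\blacksquare$

\section{LOWER BOUNDS FOR ARBITRARY RANDOM GAINS}\label{sec:lower}
The gain \eqref{gain} keeps its multiplier constant on long windows. A general
gain may vary on many time scales within a single oscillation. The main result
shows that an exponential range is needed nevertheless.

\begin{thm}\label{thm:lower}
Suppose Assumption \ref{ass} holds. Let $c_1=\pi/2$, and
$c_n=1/(\pi n^2(n+1))$ for $n\ge2$. If
\begin{equation}\label{small}
1\le M<e^{-13}\,(\ud/L)^2\,e^{c_n\Gamma},
\end{equation}
then for every random gain of range $M$ there are a deterministic switching
signal and an initial state for which the solution of \eqref{sys} is unbounded
on $[0,\Upsilon)$ with positive probability.
\end{thm}

Theorems \ref{thm:upper} and \ref{thm:lower} and Remark \ref{rem:planar}
determine the exponent in the plane.

\begin{cor}\label{cor:planar}
If $n=1$ and the family is reversible, in particular if $n=1$ and
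$\overline q=2$, then
\[
e^{-13}(\ud/L)^2\,e^{\pi\Gamma/2}\le M^*\le e^{\pi\Gamma/2}.
\]
\end{cor}

To prove Theorem \ref{thm:lower}, we play a random signal against a fixed path
of the gain, as in Yao's principle \cite{yao}. The mean rotation under fast
switching differs from that under slow switching, and we show that this
difference forces growth at intermediate rates.

\subsection{Rotation under Poisson Switching}
Until Section \ref{sec:proof}, fix $\lambda$, discard the modes with
$\lambda_q=0$, and use coordinates adapted to $\lambda$. Fix also a horizon
$\tau$ and a measurable $m:[0,\tau]\to[1,M]$, and write $\theta=\theta(\tau)$.

A \emph{Poisson signal of rate $r$} draws a mode independently from $\lambda$ at
$s=0$ and at each point of a Poisson process of rate $r$. Let $N$ be the number
of points in $(0,\tau)$. For a bounded function $X$ of the signal on $[0,\tau]$,
\begin{equation}\label{series}
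\E_rX=e^{-r\tau}\sum_{j\ge0}\frac{(r\tau)^j}{j!}\,\E[X\mid N=j].
\end{equation}
The conditional expectations do not depend on $r$. Hence \eqref{series} extends
$\E_rX$ to an entire function of $r$, with $|\E_rX|\le e^{2|r|\tau}\sup|X|$.
Define
\[
G(r)=\E_rF(\Phi(\tau))\quad(r\in\mathbb C),\qquad
\gamma(r)=\E_r\ln\|\Phi(\tau)\|\ge0\quad(r>0).
\]

\begin{lemma}\label{lem:ends}
For all $r>0$,
\[
\Big|\im G(r)-\theta\sum_q\lambda_q\Omega(H_q)\Big|\le5n(1+r\theta),\qquad
\big|\im G(r)-\theta\,\Omega(H_\lambda)\big|\le\frac{2nL^2M\theta}{r}.
\]
\end{lemma}

\noindent\textbf{Proof:}
By Williamson's theorem, $e^{\vartheta JH_q}$ is conjugate in the cover to an
element with $F=i\vartheta\Omega(H_q)$. Two applications of Lemma
\ref{lem:basic}(b) give
$|\im F(e^{\vartheta JH_q})-\vartheta\Omega(H_q)|\le n\pi$. The matrix
$\Phi(\tau)$ is a product of $N+1$ such factors, so
\[
\Big|\im F(\Phi(\tau))-\int_0^\tau m\,\Omega(H_\sigma)\,ds\Big|
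\le\tfrac32\pi n(N+1).
\]
The first bound follows because $\E_rN=r\tau\le r\theta$.

For the second, let $s_*$ be the time of the last draw up to time $s$. Then
$\E_r(s-s_*)\le1/r$, and $\sigma(s)$ is independent of $W(s_*)$. Since
$\beta_\lambda=0$, Lemma \ref{lem:basic}(c) and \eqref{cond} give
\[
\big|\E_r\tr(\beta_{\sigma(s)}W(s))\big|
=\big|\E_r\tr\big(\beta_{\sigma(s)}(W(s)-W(s_*))\big)\big|\le nL\cdot2LM/r .
\]
Now integrate the first equation in \eqref{riccati} and use \eqref{adapted}.
\hfill$\blacksquare$

\subsection{A Change of Rotation Forces Growth}
For $0<r_0\le r_1$, let $\Lambda$ be the sum of the measure $dr/r$ on
$[r_0,r_1]$ and unit masses at $r_0$ and $r_1$.

\begin{prop}\label{prop:key}
For every $n\ge1$,
\begin{equation}\label{key}
\int\gamma\,d\Lambda\ge c_n\,\big|\im G(r_1)-\im G(r_0)\big| .
\end{equation}
\end{prop}

For $n=1$ the proof rests on the next lemma. Its energy identity is an
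infinitesimal form of the unitarity of the holomorphic discrete series of the
universal cover of $SL_2(\R)$ \cite{puk}, but no representation theory is
needed.

\begin{lemma}\label{lem:positive}
If $n=1$, then $\re G(r)\ge0$ for all complex $r$ with $\re r\ge0$.
\end{lemma}

\noindent\textbf{Proof:}
For a function $v$ on $\Q$, write $\langle v\rangle=\sum_q\lambda_qv(q)$. We
regard $\alpha$, which is real, and $\beta$ as functions on $\Q$. Let
\[
v_j(s,q)=\lambda_q^{-1}\,\E_r\big[W(s)^j\,\mathbf 1_{\{\sigma(s)=q\}}\big],
\qquad j\ge0 .
\]
Then $v_0=1$, and $v_j(0,\cdot)=0$ for $j\ge1$. For $r>0$, equation
\eqref{riccati} and the resampling rule give
\begin{align}
v_j'&=-ijm\big(\bar\beta v_{j-1}+2\alpha v_j+\beta v_{j+1}\big)
-r\big(v_j-\langle v_j\rangle\big),\qquad j\ge1,\label{moments}\\
G(r)&=i\int_0^\tau m\,\langle\alpha+\beta v_1\rangle\,ds .\label{Gint}
\end{align}
In integrated form, both sides of these identities are entire in $r$, so they
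hold for all $r\in\mathbb C$.

For every signal, $1-|W|^2=|a|^{-2}\ge e^{-2LM\tau}$. By \eqref{series}, for
fixed $r$ the $v_j$ decay geometrically in $j$, uniformly on $[0,\tau]$. We may
therefore differentiate $E=\sum_{j\ge1}\langle|v_j|^2\rangle/(2j)$ term by
term. With $e_j=\im\langle\beta\bar v_jv_{j+1}\rangle$, equation
\eqref{moments} yields
\[
E'=m\sum_{j\ge1}(e_j-e_{j-1})
-\re r\sum_{j\ge1}\frac{\langle|v_j-\langle v_j\rangle|^2\rangle}{j}
\le-m\,e_0=-m\im\langle\beta v_1\rangle .
\]
By \eqref{Gint}, the integral of the right side is $\re G(r)$. Hence
$\re G(r)\ge E(\tau)-E(0)=E(\tau)\ge0$. \hfill$\blacksquare$

\vspace{0.1cm}
\noindent\textbf{Proof of Proposition \ref{prop:key} for $n=1$:}
By Lemma \ref{lem:positive} and the Herglotz representation theorem, for
$\re r>0$,
\begin{equation}\label{herglotz}
G(r)=ib_0+b_1r+\int_\R\Big(\frac1{r-i\xi}-\frac{i\xi}{1+\xi^2}\Big)d\varpi(\xi),
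\end{equation}
where $b_0\in\R$, $b_1\ge0$, and $\varpi$ is a positive measure. Lemma
\ref{lem:basic}(a) gives $\gamma\ge\re G$ for $r>0$. It thus suffices to prove,
for $f(r)=1/(r-i\xi)$, that
\begin{equation}\label{atom}
\int\re f\,d\Lambda\ge\tfrac\pi2\,|\im f(r_1)-\im f(r_0)| .
\end{equation}
This is clear for $\xi=0$. Otherwise put $\phi_j=\arctan(r_j/|\xi|)$. After
multiplication by $|\xi|$, inequality \eqref{atom} reads
\[
\phi_1-\phi_0+\sin\phi_0\cos\phi_0+\sin\phi_1\cos\phi_1
\ge\tfrac\pi2(\sin^2\phi_1-\sin^2\phi_0).
\]
It follows from the bound $|\phi-\frac\pi2\sin^2\phi|\le\sin\phi\cos\phi$ on
$[0,\pi/2]$. To check this bound, note that
$\sin\phi\cos\phi-\phi+\frac\pi2\sin^2\phi$ vanishes at both ends, and that its
derivative $\sin\phi\,(\pi\cos\phi-2\sin\phi)$ is first positive and then
negative. This proves one side, and $\phi\mapsto\frac\pi2-\phi$ gives the other.
\hfill$\blacksquare$

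\vspace{0.1cm}
For general $n$ we combine the bounded defect in \eqref{product}, see
\cite{bg}, with the entropy method of Furstenberg \cite{furstenberg}, in a
non-stationary form similar to that of \cite{gk}.

\vspace{0.1cm}
\noindent\textbf{Proof of Proposition \ref{prop:key} for $n\ge2$:}
It suffices to show that
\begin{equation}\label{deriv}
r\,|\im G'(r)|\le\pi n^2(n+1)\,\gamma(r),\qquad r>0 .
\end{equation}

\textsl{Step 1: Boundary measures.} The Lagrangian Grassmannian is identified,
by taking graphs, with the set of symmetric unitary matrices $U$. A symplectic
$g$ acts on it by $g\cdot U=(b+\bar aU)(a+\bar bU)^{-1}$. This formula is
holomorphic near the closed ball $\{\|U\|\le1\}$, maps the ball into itself, and
sends $0$ to $W(g)$. Let $\nu$ be the normalized Riemannian volume of the
Grassmannian, and $g\nu$ its image under $g$. Since $\nu$ is invariant under
$U\mapsto e^{i\phi}U$, the mean value property on discs gives
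\begin{equation}\label{mean}
f(W(g))=\int f\,d(g\nu)
\end{equation}
for every $f$ that is holomorphic or antiholomorphic near the closed ball. The
Grassmannian has dimension $n(n+1)/2$, and $g^{-1}$ acts on it with Lipschitz
constant at most $\|g\|\|g^{-1}\|=\|g\|^2$. Therefore
\begin{equation}\label{density}
d(g\nu)/d\nu\le\|g\|^{n(n+1)} .
\end{equation}

\textsl{Step 2: Entropy.} Condition on the set $\Pi=\{s_1<\dots<s_N\}$ of
Poisson points. Then $\Phi(\tau)=g_N\cdots g_0$, where $g_j$ is a function of
the $j$th draw $q_j$. Let $U_0$ and $V_{N+1}$ have law $\nu$ and be independent
of the draws. Set $U_{j+1}=g_j\cdot U_j$ and $V_j=g_j^{-1}\cdot V_{j+1}$, and
consider the mutual informations
\[
I_j^+=I(q_j;U_{j+1}),\qquad I_j^-=I(q_j;V_j).
\]
The draws $q_{j+1},\dots,q_N$ are independent of $(q_j,U_{j+1})$, and given
these draws $U_{N+1}$ is a bijective function of $U_{j+1}$. The chain rule thus
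gives $\sum_jI_j^+=I(q_0,\dots,q_N;U_{N+1})$. This is at most the mean relative
entropy of $\Phi(\tau)\nu$ with respect to $\nu$. The same argument applies to
$I_j^-$ and $\Phi(\tau)^{-1}$. By \eqref{density},
\begin{equation}\label{entropy}
\sum_{j=0}^N(I_j^++I_j^-)\le2n(n+1)\,\E\big[\ln\|\Phi(\tau)\|\;\big|\;\Pi\big].
\end{equation}

\textsl{Step 3: Deleting one point.} Let
$\varphi(\Pi)=\E[\im F(\Phi(\tau))\mid\Pi]$. Deleting $s_j$ amounts to imposing
$q_j=q_{j-1}$. Apply \eqref{product} with $g=g_{j-1}\cdots g_0$ and
$\tilde g=g_N\cdots g_j$. The deletion changes neither the law of $g$ nor that
of $\tilde g$, so only the last term of \eqref{product} is affected.

For $\rho<1$ let $K_\rho(V,U)=\im\tr\log(I-\rho V^*U)$, so that
$|K_\rho|\le n\pi/2$. Let $\nu_q^+$ be the law of $U_j$ given $q_{j-1}=q$, and
$\nu_q^-$ the law of $V_j$ given $q_j=q$. Given $q_{j-1}=q$ and $q_j=q'$, the
matrices $g$ and $\tilde g$ are independent. By \eqref{mean}, the conditional
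mean of $K_\rho(W(\tilde g^{-1}),W(g))$ is then
$\iint K_\rho\,d\nu_{q'}^-\,d\nu_q^+$. Consequently,
\[
\varphi(\Pi\setminus\{s_j\})-\varphi(\Pi)
=\lim_{\rho\to1}\sum_q\lambda_q
\iint K_\rho\;d(\nu_q^--\nu_\lambda^-)\,d(\nu_q^+-\nu_\lambda^+).
\]
Pinsker's inequality gives
$\sum_q\lambda_q\|\nu_q^+-\nu_\lambda^+\|_{L^1}^2\le2I_{j-1}^+$ and
$\sum_q\lambda_q\|\nu_q^--\nu_\lambda^-\|_{L^1}^2\le2I_j^-$. Hence
\begin{equation}\label{delete}
|\varphi(\Pi\setminus\{s_j\})-\varphi(\Pi)|\le\tfrac{n\pi}2\,(I_{j-1}^++I_j^-).
\end{equation}

\textsl{Step 4: Differentiation in the rate.} Deleting a uniformly chosen point
from $N$ independent uniform points leaves $N-1$ independent uniform points.
Differentiating \eqref{series} therefore gives
\[
r\im G'(r)=\E_r\sum_{j=1}^N\big(\varphi(\Pi)-\varphi(\Pi\setminus\{s_j\})\big).
\]
Together with \eqref{entropy} and \eqref{delete}, this proves \eqref{deriv}.
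\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:lower} and Consequences}\label{sec:proof}
\noindent\textbf{Proof of Theorem \ref{thm:lower}:}
\textsl{Step 1: The random signal.} Let $\lambda$ attain the maximum in
\eqref{Gamma}, use coordinates adapted to it, and take $r_0=\ud$ and
$r_1=ML^2/\ud$. The mass of $\Lambda$ is $Z=2+\ln(ML^2/\ud^2)$. Since
$7nc_n<11$, condition \eqref{small} implies
\begin{equation}\label{Z}
Z<c_n(\Gamma-7n).
\end{equation}
Draw $r$ once from $\Lambda/Z$, and then draw a Poisson signal of rate $r$ on
$[0,\infty)$. The law of this signal does not depend on the gain.

\textsl{Step 2: A fixed path of the gain.} Fix a measurable
$m:[0,\infty)\to[1,M]$. For every horizon $\tau$, Lemma \ref{lem:ends} gives
\[
\im G(r_1)-\im G(r_0)\ge\theta\big(\D(\lambda)-7n\ud\big)-5n
\ge\theta\delta_\lambda(\Gamma-7n)-5n .
\]
By Proposition \ref{prop:key} and \eqref{Psi},
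\[
\E\,\frac{\ln\|\Psi(\tau)\|}{\theta(\tau)}
\ge\delta_\lambda\Big(\frac{c_n(\Gamma-7n)}Z-1\Big)-\frac{5nc_n}{Z\,\theta(\tau)} .
\]
By \eqref{Z}, the right side has a positive limit as $\tau\to\infty$.

\textsl{Step 3: A fixed signal.} Let $\Xi$ be the upper limit of
$\ln\|\Psi(\tau)\|/\theta(\tau)$ along the integers. These ratios are uniformly
bounded, so the reverse Fatou lemma gives $\E\,\Xi>0$ for every path $m$. Now
draw the gain independently of the signal. By Fubini's theorem, there is one
signal for which $\Xi>0$ with positive probability over the gain. On that event
$\Psi$ is unbounded. Hence some fixed column of $\Psi$ is unbounded with
positive probability. \hfill$\blacksquare$

\begin{cor}\label{cor:dichotomy}
Fix matrices $H_q\succ0$ and numbers $d_q>0$, and let $\delta_q=\varepsilon d_q$.
Let $\Gamma_1$ be the value of $\Gamma$ at $\varepsilon=1$. If the flows of the
$JH_q$ conserve a common positive definite quadratic form, then $M^*=1$ for all
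$\varepsilon>0$. Otherwise $\Gamma_1>0$, and
\[
c_n\Gamma_1\le\liminf_{\varepsilon\to0}\varepsilon\ln M^*
\le\limsup_{\varepsilon\to0}\varepsilon\ln M^*\le\bar c\,\Gamma_1 .
\]
\end{cor}

\noindent\textbf{Proof:}
A conserved positive definite form is a common strict Lyapunov function for the
$A_q$, so in the first case $\mu_k$ is universal. Next, take $\lambda$ uniform.
In adapted coordinates,
$\D(\lambda)=\sum_q\lambda_q(\tr\alpha_q-\Omega(H_q))$. If $\Gamma_1=0$, Lemma
\ref{lem:basic}(d) shows that every $JH_q$ is skew-symmetric in these
coordinates, so we are in the first case. The inequalities follow from Theorems
\ref{thm:upper} and \ref{thm:lower}, since $\Gamma=\Gamma_1/\varepsilon$.
\hfill$\blacksquare$

\vspace{0.1cm}
The factor two between the two values of $\bar c$ cannot be removed. The next
result is proved in the Appendix.

\begin{prop}\label{prop:pi}
Let $n=1$, $\overline q\ge3$ and $0<\rho<1$, and take $\alpha_q=1$,
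$\beta_q=\rho e^{2\pi iq/\overline q}$ and $\delta_q=\varepsilon$. Then
$\varepsilon\Gamma=1-\sqrt{1-\rho^2}$, and
\[
\liminf_{\varepsilon\to0}\varepsilon\ln M^*
\ge\pi\Big(1-\sqrt{1-\rho^2\cos^2(\pi/\overline q)}\Big).
\]
Since $\overline q$ can be arbitrarily large, the constant $\pi$ in Theorem
\ref{thm:upper} is the least one valid for all planar families.
\end{prop}

\section{APPLICATION TO PT-DECISION MAKING WITH MOMENTUM}\label{sec:app}
Consider switching quadratic potential games with a common Nash equilibrium
$\tilde x\in\R^n$. Their pseudo-gradients are $Q_q(x_1-\tilde x)$, with
$Q_q=Q_q^\top\succ0$. The momentum dynamics of \cite{oep}, with the parameter
$\eta>0$ held constant and the resets turned off, are
\begin{equation}\label{momentum}
\dot x_1=\mu(t)\,\frac2\eta\,(x_2-x_1),\qquad
\dot x_2=-2\mu(t)\,\eta\,Q_{\sigma(t)}(x_1-\tilde x).
\end{equation}
Assume that $K_q:=4\eta^2Q_q-I\succ0$ for all $q$. Each mode then decays at the
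rate $1/\eta$ in the time $\int\mu$. If $\kappa$ is the smallest curvature, the
tuning $\eta=\kappa^{-1/2}$ gives the accelerated rate $\sqrt\kappa$.

\begin{prop}\label{prop:momentum}
For \eqref{momentum}, with target $x_1=x_2=\tilde x$, the following hold.
\begin{enumerate}[(a)]
\item If the $Q_q$ are fixed and not all equal, then $\ln M^*=\Theta(\eta)$ as
$\eta\to\infty$.
\item If $n=1$, $\kappa=\min_qQ_q$, $\ell=\max_qQ_q$ and $\eta=\kappa^{-1/2}$,
then
\[
\ln M^*=\frac\pi4\sqrt{\ell/\kappa}+O\big(\ln(\ell/\kappa)\big)
\qquad\text{as }\ell/\kappa\to\infty .
\]
\end{enumerate}
\end{prop}

\noindent\textbf{Proof:}
Let $y=x_1-\tilde x$ and $v=2(x_2-x_1)+y$. Then
$\dot v=\frac\mu\eta(-K_\sigma y-v)$ and $\dot y=\frac\mu\eta(v-y)$. The common
factor $1/\eta$ does not affect $M^*$. So we have a reversible family with
$H_q=\diag(I,K_q)$ and $\delta_q=1$, and
\[
\Gamma=\max_\lambda\Big(\tr K_\lambda^{1/2}-\sum_q\lambda_q\tr K_q^{1/2}\Big).
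\]
In (a), $\Gamma/\eta$ converges to
$2\max_\lambda(\tr Q_\lambda^{1/2}-\sum_q\lambda_q\tr Q_q^{1/2})$. This limit is
positive because $Q\mapsto\tr Q^{1/2}$ is strictly concave. Since $L=O(\eta^4)$,
Theorems \ref{thm:upper} and \ref{thm:lower} give the claim.

In (b), the extreme frequencies are $\omega_-=\sqrt3$ and
$\omega_+=\sqrt{4\ell/\kappa-1}$. The number $\Gamma$ is the largest gap between
the square root and its chord over $[\omega_-^2,\omega_+^2]$, namely
\[
\Gamma=\frac{(\omega_+-\omega_-)^2}{4(\omega_++\omega_-)}
=\tfrac12\sqrt{\ell/\kappa}+O(1).
\]
Since $L=O((\ell/\kappa)^2)$, Corollary \ref{cor:planar} gives the claim.
\hfill$\blacksquare$

\section{CONCLUSIONS}\label{sec:concl}
For switching linear oscillators with scalar damping, we bounded the range that
an open-loop random blow-up gain needs in order to replace the dwell-time
condition. Up to a polynomial factor, the range lies between $e^{c_n\Gamma}$ and
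$e^{\pi\Gamma}$, and it equals $e^{\pi\Gamma/2}$ for reversible planar families.
We have not determined the exact exponent for $n\ge2$, or for an individual
planar family that is not reversible. Resets, exogenous inputs, and gains that
use feedback are outside the present results.

\section{APPENDIX}
\subsection{Proof of Lemma \ref{lem:basic}}
\noindent(a) From $g^*\Sigma g=\Sigma$ we get $a^*a=I+b^*b$ and
$g^{-1}=\Sigma g^*\Sigma$. So all singular values of $a$ are at least one,
$I-W^*W=(aa^*)^{-1}\succ0$, and $\|g^{-1}\|=\|g\|$. The bounds follow from
$\|a\|\le\|g\|\le2\|a\|$ and $\|a\|\le|\det a|\le\|a\|^n$.

\vspace{0.1cm}
\noindent(b) The first block column of $g^{-1}$ has blocks $a^*$ and $-b^\top$.
Hence $W(g^{-1})^*=-a^{-1}\bar b$, and the upper left block of $\tilde gg$ is
$\tilde a\,(I-W(\tilde g^{-1})^*W(g))\,a$. Both identities therefore hold modulo
$2\pi i$, and they hold exactly by continuity from the identity element. The
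$n$ eigenvalues of the middle factor have positive real parts, which gives the
bound.

\vspace{0.1cm}
\noindent(c) The blocks of $\Phi$ satisfy $a'=im(\alpha_\sigma a+\beta_\sigma b)$
and $b'=-im(\bar\beta_\sigma a+\bar\alpha_\sigma b)$, which gives
\eqref{riccati}. The norm bound follows from
$W'=-im\,(W\;\;I)\,H_\sigma\binom IW$.

\vspace{0.1cm}
\noindent(d) Write $H_q=g^*\diag(D,D)g$ with $g$ symplectic, and let
$gY=\binom{Y_1}{Y_2}$. Then $Y_1^*Y_1=I+Y_2^*Y_2$, so $Y_1Y_1^*\succeq I$ and
\[
\tr(Y^*H_qY)\ge\tr D+\tr(Y_2^*DY_2).
\]
For $Y=\binom I0$, the equality $\tr\alpha_q=\tr D$ forces $b=Y_2=0$. Then $g$
and $H_q$ commute with $J$, so $JH_q$ is skew-symmetric. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:pi}}
The value of $\Gamma$ follows from
$\Omega(H_\lambda)=\sqrt{1-|\beta_\lambda|^2}$. Let
$\rho_0=\rho\cos(\pi/\overline q)$, $\omega=\sqrt{1-\rho_0^2}$, and
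$\varepsilon<1$. The circle of radius $\rho_0$ lies in the convex hull of the
$\beta_q$.

\textsl{Step 1: Relaxed signals.} Fix $m:[0,\tau]\to[1,M]$, and replace
$\beta_{\sigma(s)}$ by $\rho_0e^{i\xi s}$. By \eqref{riccati},
$v=e^{i\xi s}W$ and $f(\zeta)=F(\Phi(\tau))$, with $\zeta=-i\xi$, satisfy
\[
v'=-\zeta v-im(\rho_0+2v+\rho_0v^2),\quad v(0)=0,\qquad
f(\zeta)=i\int_0^\tau m(1+\rho_0v)\,ds .
\]
We use these equations to define $f$ for $\re\zeta\ge0$. Since
\[
\tfrac12(|v|^2)'=-\re\zeta\,|v|^2-m\rho_0(1-|v|^2)\im v,
\]
we have $|v|<1$, and also $|v|\le M/\zeta$ for real $\zeta>0$. Thus $f$ is
bounded and holomorphic, is continuous up to the imaginary axis, and has
nonnegative real part there. So it has the representation \eqref{herglotz} with
$b_1=0$ and $d\varpi=\pi^{-1}\re f(i\xi)\,d\xi$.

Take $r_0=\varepsilon$ and $r_1=M/\varepsilon$. Then
$\im f(r_1)\ge(1-\varepsilon)\theta$. With $p=(1-\omega)/\rho_0\in(0,1)$, the
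factorization $p(\rho_0+2v+\rho_0v^2)=\rho_0(v+p)(1+pv)$ gives
\[
im(1+\rho_0v)+\big(\log(1+pv)\big)'=im\omega-\frac{\zeta pv}{1+pv}.
\]
Hence $\im f(r_0)\le\omega\theta+\varepsilon\theta/(1-p)+\pi/2$. Let
$\chi(\xi)=\xi/(\xi^2+r_0^2)-\xi/(\xi^2+r_1^2)$. This function is odd, is
positive for $\xi>0$, and has integral $\ln(M/\varepsilon^2)$ over $(0,\infty)$.
By \eqref{herglotz}, with $C=1+1/(1-p)$,
\[
\int_0^\infty\re f(-i\xi)\,\chi(\xi)\,d\xi
\ge\pi\big(\im f(r_1)-\im f(r_0)\big)
\ge\pi\theta(1-\omega-C\varepsilon)-\pi^2/2 .
\]
Suppose now that
\begin{equation}\label{picond}
\varepsilon\ln(M/\varepsilon^2)<\pi(1-\omega-C\varepsilon),
\end{equation}
and draw $\xi>0$ with density proportional to $\chi$. The argument in Step 3 of
the proof of Theorem \ref{thm:lower} applies. For any random gain of range $M$,
it gives a $\xi$ whose damped transition matrix $\Psi^\circ$ is unbounded along
the integers with some probability $P_0>0$.

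\textsl{Step 2: Switching signals.} On $[j,j+1]$, the relaxed matrix function is
a weak-$*$ limit of matrix functions $A_{\sigma(\cdot)}$ with finitely many
switches. The transition matrices $\Psi_j$ over this interval then converge to
the relaxed one $\Psi_j^\circ$ for every path of the gain. We can therefore
choose $\sigma$ on $[j,j+1)$ so that
\[
E_j=\Psi^\circ(j+1)^{-1}(\Psi_j-\Psi_j^\circ)\Psi^\circ(j)
\]
has norm at most $2^{-j-1}$, except with probability $2^{-j-2}P_0$. We have
$\Psi(N)=\Psi^\circ(N)(I+E_{N-1})\cdots(I+E_0)$. Outside the exceptional events,
the products of the factors $I+E_j$ have uniformly bounded inverses. So $\Psi$
is unbounded with probability at least $P_0/2$. No gain whose range satisfies
\eqref{picond} is universal, and the claim follows. \hfill$\blacksquare$

\end{document}
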